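\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{Thm}{\underline{\bf Theorem}}
\newtheorem{Prop}{\underline{\bf Proposition}}
\newtheorem{Assmp}{\underline{\bf Assumptions}}
\def\rR{\mathbb{R}}
\def\eE{\mathbb{E}}
\def\bR{{\mathbf R}}
\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}
\def\bZ{{\mathbf Z}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\bzero{{\mathbf 0}}
\def\MVN{\hbox{MVN}}
\def\Normal{\hbox{Normal}}
\def\re{\mathop{\rm Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Gaussian Copula Deconvolution with Unknown Error Laws:\\[4pt]
Two Recalls and Two Reference Components Identify\\[4pt]
the Intake Distribution up to Reflection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}
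The distribution of long-term average dietary intakes has to be inferred from a few 24-hour recalls, whose errors are skewed, heteroscedastic, zero-inflated and dependent across dietary components. General identification theorems for such errors use three recalls, whereas national surveys commonly collect two. We study two unbiased, conditionally independent recalls of intakes that have a Gaussian copula with unknown marginals. We require two correlated reference components, whose unknown error laws depend only on their own intake levels and are complete. Every other component must be correlated with one of them. The errors of these other components need only mean zero and finite variance, and the dependence among errors on the same day is unrestricted. We prove that the joint intake distribution is then identified up to reflection about its mean. The reflection can occur, but it is excluded when intakes are nonnegative and one of them exceeds twice its mean with positive probability. The proof rests on a new uncertainty principle for the Hermite coefficients of bounded functions. Under quantitative forms of the assumptions and smoothness of order $\beta\ge1$, we obtain the Wasserstein rate $(\log n)^{-\beta/2}$ for a minimum distance estimator and for posteriors with enough prior mass. With three or more components this rate is minimax, and knowing the error laws would not improve it in the worst case.

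\medskip
\noindent\underline{\bf Some Key Words}: Copula, Deconvolution, Hermite polynomials, Identifiability, Nonclassical measurement error, Sign retrieval, Zero-inflated data.

\medskip
\noindent\underline{\bf Short/Running Title}: Copula Deconvolution from Two Recalls

\section{Introduction}

{\bf Problem Statement:}
Let $\bX$ collect a person's long-term average intakes of $d$ dietary components. Each 24-hour recall is an unbiased but noisy reading of $\bX$, and little else about it can be trusted. Its variance grows with intake, and its errors are correlated across components. For episodically consumed foods it is often exactly zero, and two people with the same average intake may differ greatly in how often they consume. Surveys such as the US National Health and Nutrition Examination Survey record two recalls per person. We ask whether two recalls can determine the distribution of $\bX$ when the error laws have no specified form.

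{\bf Existing Results and Their Limitations:}
Two replicates suffice for additive errors that are independent of the intake, under conditions on characteristic functions \citep{Kot}. Recall errors are not independent of intake. The methods of \citet{Tooze} and \citet{Zhang} instead assume normal errors and normal random effects on transformed scales.

For error laws that depend freely on the latent variable, the standard approach is that of \citet{HS}. It uses three conditionally independent measurements together with injectivity, or completeness, conditions. \citet{Hu} relaxes injectivity and retains three measurements. A second dietary component cannot serve as the third measurement, because errors on the same day are dependent.

Our starting point is \citet{SPMC}, who extended the work of \citet{S18} to zero-inflated recalls. They give $\bX$ a Gaussian copula with flexible marginals. They also take the errors to be of location-scale form and the probability of consumption to be a function of the average intake. Their identifiability theorem asks for three recalls and makes no use of the copula. They question whether the model remains identifiable when consumption frequency has its own random effect, and they list never-consumers and posterior convergence as further problems.

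{\bf Outline of Our Results:}
We show that the Gaussian copula can replace both the third recall and the location-scale form. We need two correlated \emph{reference components}, such as energy and sodium, whose recall distributions depend only on their own intake levels and are complete. Any other component need only be measured without bias, with finite variance, and be correlated with a reference component. Theorem \ref{thm:id} then identifies the law of $\bX$ up to the single alternative $2\eE\bX-\bX$. Simple conditions exclude that alternative, and one of them can be checked from the distribution of the data. Theorems \ref{thm:stab} and \ref{thm:rate} give stability and convergence rates under quantitative forms of these assumptions.

The first step of the argument joins two classical ideas. One is the correction for attenuation of \citet{Spear}, which we apply to all functions of the recalls at once. The other is that the canonical variables of a normal pair are the Hermite polynomials \citep{Lan}. This fact has been used for error-free Gaussian copulas by \citet{KW}, and for injective transformations of Gaussian factors by \citet{Han}. In our problem these ideas leave one unknown sign for every Hermite degree, and hence a continuum of candidate distributions. The main step, Theorem \ref{thm:herm}, shows that boundedness of conditional probabilities ties the signs together.

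{\bf Outline of the Article:}
Section \ref{sec:model} gives the model and the identification results. Section \ref{sec:rates} treats convergence rates. Section \ref{sec:app} draws consequences for dietary data, and Section \ref{sec:disc} is a discussion. The proofs are in the Appendix.

\section{Deconvolution Models}\label{sec:model}

\subsection{Latent Variable Framework}

A random element $\xi$ collects all persistent characteristics of a person. Given $\xi$, the recalls $\bY_j=(Y_{1,j},\dots,Y_{d,j})$, $j=1,2$, are independent and identically distributed. They have finite second moments, and the long-term intake is $\bX=\eE(\bY_1\mid\xi)$. A model $\theta$ is a joint law of $(\xi,\bY_1,\bY_2)$ of this kind, with $d\ge2$. We write $F_\theta$ for the law of $\bX$. Primes always mark quantities belonging to a second model $\theta'$.

\begin{Assmp}
{\bf (A1)} $X_\ell=g_\ell(Z_\ell)$, where each $g_\ell$ is nondecreasing and nonconstant, and $\bZ=\bZ(\xi)\sim\MVN_d(\bzero,\bR)$ for a nonsingular correlation matrix $\bR$.

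{\bf (A2)} For $\ell=1,2$, the law of $Y_{\ell,1}$ given $\xi$ depends only on $Z_\ell$. It is complete: if $\eE u^2(Z_\ell)<\infty$ and $\eE\{u(Z_\ell)\mid Y_{\ell,1}\}=0$, then $u(Z_\ell)=0$ almost surely.

{\bf (A3)} $R_{12}\ne0$, and each $\ell\ge3$ has $R_{1\ell}\neq0$ or $R_{2\ell}\ne0$.
\end{Assmp}

Condition (A1) is the Gaussian copula, with atoms in the marginals allowed. Condition (A2) concerns just two univariate conditional laws. It holds, for example, if on some monotone scale the recall is a strictly increasing function of $Z_\ell$ plus an independent error with nonvanishing characteristic function. Proposition \ref{prop:spmc} gives a heteroscedastic example. For $\ell\ge3$, every person may have a different error law.

Let $L^2$ be the real Hilbert space of the standard normal distribution, with norm $\|\cdot\|$ and orthonormal Hermite basis $h_0=1,h_1(z)=z,\dots$. Write $u_r=\ip{u}{h_r}$, and define $T_\rho h_r=\rho^rh_r$. Mehler's formula states that
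\begin{equation}\label{eq:mehler}
\eE\{u(Z_k)v(Z_\ell)\}=\ip{u}{T_{R_{k\ell}}v}.
\end{equation}
For $\ell=1,2$ and bounded Borel $a$, put $A_\ell a(z)=\eE\{a(Y_{\ell,1})\mid Z_\ell=z\}$. The \emph{reflection} of $u\in L^2$ is
\[
u^\star(z)=2u_0-u(-z).
\]
This map is unitary and preserves monotonicity. It fixes $h_0$ and sends $h_r$ to $(-1)^{r+1}h_r$ for $r\ge1$. Replacing every $g_\ell$ by $g_\ell^\star$ changes the law of $\bX$ into that of $2\eE\bX-\bX$.

\subsection{Model Identifiability}

\begin{Thm}\label{thm:id}
Let $\theta$ and $\theta'$ satisfy (A1)--(A3), and suppose that they give the same law to $(Y_{k,1},Y_{\ell,2})$ for all $k,\ell$. Then $\bR'=\bR$, and one of the following holds, with equalities in $L^2$.
\begin{itemize}
\item[(i)] $g'_\ell=g_\ell$ for all $\ell$, and $A'_\ell a=A_\ell a$ for $\ell=1,2$ and all $a$. In particular $F_{\theta'}=F_\theta$.
\item[(ii)] $g'_\ell=g_\ell^\star$ for all $\ell$, and $A'_\ell a=(A_\ell a)^\star$ for $\ell=1,2$ and all $a$.
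\end{itemize}
Each of the following conditions excludes (ii).
\begin{itemize}
\item[{\bf (C1)}] Under $\theta$, for some $\ell\in\{1,2\}$ and some Borel set $D$, the inequality $\Pr(Y_{\ell,1}\in D\mid Z_\ell)>2\Pr(Y_{\ell,1}\in D)$ has positive probability.
\item[{\bf (C2)}] For some $\ell$, we have $\Pr(X_\ell>2\eE X_\ell)>0$ under $\theta$ and $X_\ell\ge0$ under $\theta'$.
\end{itemize}
\end{Thm}

Condition (C2) is natural for the strongly skewed intakes of episodic foods. Condition (C1) follows from the observable inequality
\[
\Pr(Y_{\ell,2}\in D\mid Y_{\ell,1}\in D)>2\Pr(Y_{\ell,1}\in D).
\]
For instance, it is enough that more than a fifth of those in the top decile of a reference component on the first day are in that decile on the second.

The next result shows that the number of recalls, the number of reference components and the reflection in Theorem \ref{thm:id} cannot be improved upon.

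\begin{Prop}\label{prop:sharp}
(a) Under (A1)--(A3), one recall does not identify $F_\theta$ up to reflection.
(b) There are two models satisfying (A1)--(A3), with the same law of $(\bY_1,\bY_2)$, for which (ii) holds and $F_{\theta'}\ne F_\theta$.
(c) If $R_{12}=0$ is allowed, or if completeness is imposed only for $\ell=1$, then the law of $(\bY_1,\bY_2)$ does not identify $F_\theta$ up to reflection.
\end{Prop}

\subsection{An Uncertainty Principle for Hermite Coefficients}

The following theorem is the main tool for both identification and rates.

\begin{Thm}\label{thm:herm}
Let $1\le r\le q$ be integers of the same parity, and let $\mathcal M$ be the set of positive integers of that parity. Let $u,v$ be bounded measurable real functions on $\rR$.
\begin{itemize}
\item[(a)] If $u_r\ne0$ and $v_q\ne0$, then $u_mv_m\ne0$ for some $m\in\mathcal M$.
\item[(b)] For each $B\ge2$ there is $K<\infty$, depending only on $B$, with the following property. If $q\le Br$, $\max(\|u\|_\infty,\|v\|_\infty)\le B^r$ and $\min(|u_r|,|v_q|)\ge1$, then
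\[
\sup_{m\in\mathcal M}B^{-m}|u_mv_m|\ge e^{-Kr}.
\]
\end{itemize}
\end{Thm}

Apply (a) to the sum and the difference of two bounded functions. It follows that the absolute values of the Hermite coefficients determine a bounded function up to three signs: those of its mean, its centered even part and its odd part. The pair $u=h_2$, $v=h_4$ shows that boundedness cannot be dropped.

When $u$ and $v$ are supported on different residue classes modulo four, (a) follows from the uncertainty principle of \citet{Hardy}. Our proof for arbitrary supports is a borderline case of the arguments behind Carlson's theorem \citep{Boas} and the closure theorem of \citet{Fuchs}. Factoring a difference of squares of analytic functions is a standard device in sign retrieval; see, for example, \citet{Gro}.

\section{Convergence Rates}\label{sec:rates}

For $a:\rR\to\rR$, let $\|a\|_V$ be the sum of its supremum norm and its total variation. Fix $L\ge4$ and $\beta\ge1$. Let $\Theta$ be the class of models satisfying (A1)--(A3) and the following conditions, where $g_{\ell,r}=\ip{g_\ell}{h_r}$.

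\begin{Assmp}
{\bf (B1)} The eigenvalues of $\bR$ are at least $1/L$. For all $\ell$, $\eE Y_{\ell,1}^4\le L$, $|R_{1\ell}|\ge1/L$ and $g_{\ell,1}\ge1/L$.

{\bf (B2)} $\sum_r r^\beta g_{\ell,r}^2\le L$ for all $\ell$.

{\bf (B3)} For $\ell=1,2$ and all integers $J\ge1$ and $0\le r\le J$, there is a function $a$ with $\|a\|_V\le e^{LJ}$ and $\|A_\ell a-h_r\|\le e^{-J}$.

{\bf (B4)} All $X_\ell$ are nonnegative, and $\max_\ell\eE(X_\ell-2\eE X_\ell)_+^2\ge1/L$.
\end{Assmp}

Condition (B2) says that $g_\ell$ has $\beta$ derivatives in $L^2$. With $\beta=1$ it allows $g_\ell(z)=(z-z_0)_+$, which puts an atom at zero. Let $\Theta_{\rm an}\subset\Theta$ be the subclass in which also $\sum_re^{r/L}g_{\ell,r}^2\le L$ for all $\ell$. Lognormal marginals satisfy this for large $L$. Condition (B3) is a quantitative form of completeness. It covers the usual transformed normal model and ordinary smooth errors on an unknown scale.

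\begin{Prop}\label{prop:B3}
Suppose $\Lambda(Y_{\ell,1})=t(Z_\ell)+\epsilon$, where $\Lambda$ and $t$ are continuous and strictly increasing and $\epsilon$ is independent of $\xi$. Then component $\ell$ satisfies (B3), for some $L$, in each of two cases.
\begin{itemize}
\item[(a)] $t(z)=z$ and $\epsilon\sim\Normal(0,\sigma^2)$ with $\sigma\ge0$.
\item[(b)] $t(Z_\ell)$ has a bounded density, $\eE|\epsilon|<\infty$, and $|\eE e^{iw\epsilon}|\ge c(1+|w|)^{-p}$ for some $c,p>0$ and all real $w$.
\end{itemize}
\end{Prop}

Let $W_2$ be the quadratic Wasserstein distance on $\rR^d$. Let $\Delta(\theta,\theta')$ be the largest supremum distance, over all $k,\ell$, between the distribution functions of $(Y_{k,1},Y_{\ell,2})$ under the two models.

\begin{Thm}\label{thm:stab}
There are $C,c>0$, depending only on $(L,\beta,d)$, such that all $\theta,\theta'\in\Theta$ and $0<\delta\le1/2$ with $\Delta(\theta,\theta')\le\delta$ satisfy
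\[
|R_{12}-R'_{12}|\le C\delta^c,\qquad W_2(F_\theta,F_{\theta'})\le C\{\log(1/\delta)\}^{-\beta/2}.
\]
If $\theta,\theta'\in\Theta_{\rm an}$, then $W_2(F_\theta,F_{\theta'})\le C\delta^c$.
\end{Thm}

Now observe $(\bY_1,\bY_2)$ for $n\ge2$ independent persons. Define $\Delta_n(\theta)$ like $\Delta(\theta,\theta')$, with the empirical distribution in place of $\theta'$. Let $\widehat\theta$ minimize $\Delta_n$ over $\Theta$ to within $n^{-1/2}$. Expectations are outer expectations if this choice is not measurable.

\begin{Thm}\label{thm:rate}
(a) We have $\sup_{\theta\in\Theta}\eE_\theta W_2(F_{\widehat\theta},F_\theta)\le C(\log n)^{-\beta/2}$. With $\Theta_{\rm an}$ in place of $\Theta$ throughout, the bound is $Cn^{-c}$.

(b) Let $\theta_0\in\Theta$, and let $\Pi$ be a prior on a subfamily of $\Theta$. Suppose that $\theta_0$ and this subfamily have data densities $p_\theta$ with respect to a common measure. Put $\varepsilon_n=n^{-b}$ for some $0<b<1/2$, and assume that for large $n$
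\[
\Pi\big\{\theta:\ \eE_{\theta_0}\log(p_{\theta_0}/p_\theta)\le\varepsilon_n^2,\ \ \eE_{\theta_0}\log^2(p_{\theta_0}/p_\theta)\le\varepsilon_n^2\big\}\ge e^{-n\varepsilon_n^2}.
\]
Then, for some $C$, the posterior probability of $\{W_2(F_\theta,F_{\theta_0})>C(\log n)^{-\beta/2}\}$ tends to zero in probability under $\theta_0$.

(c) If $d\ge3$ and $L$ exceeds a constant depending on $(\beta,d)$, then every estimator $\widehat F$ satisfies $\sup_{\theta\in\Theta}\eE_\theta W_2(\widehat F,F_\theta)\ge c(\log n)^{-\beta/2}$. This bound holds already in the submodel where $\bR$ is known, component 3 has known lognormal multiplicative errors, and all other components are observed exactly.
\end{Thm}

Logarithmic rates are familiar from deconvolution with known normal errors \citep{CH}. Parts (a) and (c) show that, over $\Theta$, unknown and person-specific errors lead to the same rate as known normal errors on the logarithmic scale.

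\section{Applications in Nutritional Epidemiology}\label{sec:app}

{\bf The location-scale model:}
\citet{SPMC} model a regularly consumed component as $X+s(X)\epsilon$, with $X$ bounded and $\epsilon$ a finite normal mixture. Their argument for injectivity appeals to Wiener's theorem, which concerns translates of one function and does not cover nonconstant $s$. We supply a proof for increasing $s$, the pattern seen in their data. \citet{BK} prove related results for continuous normal mixtures.

\begin{Prop}\label{prop:spmc}
Let $\ell\in\{1,2\}$, and let $g_\ell$ be strictly increasing with values in a compact interval. Suppose $Y_{\ell,1}=X_\ell+s(X_\ell)\epsilon$, where $s$ is continuous, positive and strictly increasing on that interval. Suppose $\epsilon$ is independent of $\xi$ and is a mean-zero finite normal mixture with a unique component of largest variance. Then component $\ell$ satisfies (A2) and (C1).
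\end{Prop}

Their model therefore identifies the joint intake distribution from two recalls whenever two regular components meet these conditions and (A3) holds.

{\bf Random effects in consumption frequency:}
Under (A1)--(A3) and (C1), the law of $\bX$ is identified however the consumption probability of a component $\ell\ge3$ varies among people with equal intakes. Such random effects thus do not destroy identifiability of the intake distribution. One can also append the indicator of consumption as a further recall coordinate, whose long-term mean is the personal consumption probability. If the enlarged vector satisfies the same assumptions, the joint law of intakes and consumption probabilities is identified. Two binary replicates alone would give only two moments of that probability.

{\bf Never-consumers:}
Under (A1)--(A3) and (C1), the fraction $\Pr(X_\ell=0)$ is identified for every $\ell\ge3$. This separates people who never eat a food from those who did not eat it on the two survey days. No parametric model for the zeros, such as that of \citet{KeW}, is required.

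{\bf Checking the copula:}
Keep (A2) and standard normal marginals for $Z_1,Z_2$, but allow any copula. Step 1 of Appendix \ref{app:id} shows that two recalls determine the operator $Tv=\eE\{v(Z_2)\mid Z_1=\cdot\}$ up to unitary factors on each side. For a nonsingular Gaussian copula, $T$ is compact. For a copula with upper tail dependence it is not: the normalized indicators $v$ of $(t,\infty)$ tend weakly to zero as $t\to\infty$, while $\ip{v}{Tv}$ has a positive limit. Hence, among models satisfying (A2), a Gaussian copula and a $t$ copula never produce the same two-recall distribution.

\section{Discussion}\label{sec:disc}

{\bf Summary:}
The Gaussian copula was brought into dietary deconvolution as a convenient way to join flexible marginals. It also supplies identifying information. Under (A1)--(A3), two recalls determine the intake distribution up to one reflection, with no functional form for any error law.

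{\bf Limitations and extensions:}
The conclusions rely on the copula, on unbiasedness, and on conditional independence between days. Completeness is imposed on both of the models being compared. The copula is placed on the intakes themselves, so the episodic part of the model of \citet{Zhang} is not in general a special case. We have not verified (B3) for the model of Proposition \ref{prop:spmc}, so our rates are not claimed for the particular prior of \citet{SPMC}. The exponent $c$ in the polynomial rates is not optimized, and we give no efficient algorithm for computing $\widehat\theta$.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:herm}}

Part (a) follows from (b) by rescaling $u,v$ and taking $B$ large. For (b), replace $u$ and $v$ by their even parts if $r$ is even, and by their odd parts if $r$ is odd. This keeps the coefficients indexed by $\mathcal M$ and does not increase the supremum norms. Constants $C,C_i$ in this section depend only on $B$. We write $s=\sigma+i\tau$ and use principal branches.

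{\bf Step 1: Analytic interpolation.}
By the generating function of the Hermite polynomials, the entire function
\[
G_u(w)=\eE\{u(Z)e^{-iwZ+w^2/2}\}=\sum_{m\ge0}u_m\frac{(-iw)^m}{\sqrt{m!}},\qquad Z\sim\Normal(0,1),
\]
has the parity of $u$. Its first expression gives $|G_u(w)|\le\|u\|_\infty e^{(\re w)^2/2}$. For $\sigma>0$ define
\[
\psi_u(s)=\frac{s^{s/2}}{\pi i}\int_{x-i\infty}^{x+i\infty}G_u(w)w^{-s-1}\,dw .
\]
The integral converges absolutely, does not depend on $x>0$, and is holomorphic in $s$. For $m\in\mathcal M$ the function $G_u(w)w^{-m-1}$ is odd. The residue theorem on the strip $|\re w|\le x$ therefore gives $\psi_u(m)=(-i)^m(m^m/m!)^{1/2}u_m$. Hence
\begin{equation}\label{eq:interp}
|u_m|\le|\psi_u(m)|\le e^{m/2}|u_m|,\qquad m\in\mathcal M.
\end{equation}
Parametrize the line of integration by $\vartheta=\arg w$, and then put $t=\pi/2-|\vartheta|$. This gives
\begin{align*}
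\int|w^{-s-1}||dw|&=x^{-\sigma}\int_{-\pi/2}^{\pi/2}(\cos\vartheta)^{\sigma-1}e^{\tau\vartheta}d\vartheta
\le\pi x^{-\sigma}e^{\pi|\tau|/2}\int_0^{\pi/2}t^{\sigma-1}e^{-|\tau|t}dt\\
&\le\pi x^{-\sigma}e^{\pi(|\tau|+\sigma)/2}\,\Gamma(\sigma)|s|^{-\sigma}.
\end{align*}
Here we used $(\sin t)^{\sigma-1}\le(\pi/2)t^{\sigma-1}$, then $1\le e^{\sigma(\pi/2-t)}$ and $\sigma+|\tau|\ge|s|$. Take $x=\sqrt\sigma$. We have $|s^{s/2}|\le|s|^{\sigma/2}e^{\sigma/2-\pi|\tau|/4}$, and $\Gamma(\sigma)\le(C\sigma)^\sigma$ for $\sigma\ge1/8$. Consequently
\begin{equation}\label{eq:growth}
|\psi_u(s)|\le\|u\|_\infty C^\sigma(\sigma/|s|)^{\sigma/2}e^{\pi|\tau|/4},\qquad\sigma\ge1/8.
\end{equation}
The same statements hold for $v$. Put $\Psi=\psi_u\psi_v$.

{\bf Step 2: A point where $\Psi$ is not small.}
Consider the closed disc with center $q$ and radius $q-r/2$. On it $r/2\le\sigma\le|s|\le2Br$, so $|\psi_u|\le C^r$ by \eqref{eq:growth}. The function $\log(C^r/|\psi_u|)$ is nonnegative and superharmonic there. By \eqref{eq:interp} its value at $s=r$ is at most $r\log C$. The Poisson kernel at $r$, relative to the uniform distribution on the boundary, is at least $1/(4B)$. The boundary mean of $\log|\psi_u|$ is thus at least $-4Br\log C$. The boundary mean of $\log|\psi_v|$ is at least $\log|\psi_v(q)|\ge0$. So there is a point $s_0$ with
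\begin{equation}\label{eq:s0}
r/2\le\re s_0\le|s_0|\le2Br,\qquad|\Psi(s_0)|\ge e^{-C_1r}.
\end{equation}

{\bf Step 3: Dividing out the approximate zeros.}
Let $\delta=\sup_{m\in\mathcal M}B^{-m}|u_mv_m|$ and $S(s)=\sin\{\pi(s-r)/2\}$. The zeros of $S$ in $\sigma>0$ are simple and form the set $\mathcal M$. By \eqref{eq:interp}, the residue $c_m$ of $\Psi/S$ at $m$ satisfies $|c_m|\le(eB)^m\delta$. The function
\begin{equation}\label{eq:Q}
Q(s)=\frac{\Psi(s)}{S(s)}-\sum_{m\in\mathcal M}c_m\frac{(2eB)^{s-m}}{s-m}
\end{equation}
is holomorphic in $\sigma>0$. At distance at least $1/8$ from the integers, $|S(s)|\ge e^{\pi|\tau|/2}/C$ and the sum is at most $8\delta(2eB)^\sigma$ in modulus. At such points with $\sigma\ge1/8$, \eqref{eq:growth} gives
\[
|Q(s)|\le B^{2r}C_2^\sigma\max\{(\sigma/|s|)^\sigma,\delta\}.
\]
On the discs of radius $1/8$ about the positive integers, $(\sigma/|s|)^\sigma$ lies between $e^{-1/8}$ and $1$. After enlarging $C_2$, the maximum principle extends the bound to these discs. Thus $f(s)=B^{-2r}C_2^{-s}Q(s)$ satisfies
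\begin{equation}\label{eq:f}
|f(s)|\le\max\{(\sigma/|s|)^\sigma,\delta\},\qquad\sigma\ge1/8.
\end{equation}

{\bf Step 4: A maximum principle in a sector.}
Suppose that $\delta<e^{-Kr}$. Let $M\ge\log(4B)$ and $K\ge2BM$; both will be chosen in terms of $B$. Define $\alpha\in(0,\pi/2)$ by $\cos\alpha=e^{-M}/2$. Put $\zeta=s-1/8$ and $\varrho=Kr/M$, and consider the sector
\[
|\arg\zeta|\le\alpha,\qquad|\zeta|\le\varrho.
\]
By \eqref{eq:s0} it contains $s_0$.

On the two straight sides, $\sigma\ge1/4$ implies $\sigma/|s|\le2\cos\alpha=e^{-M}$. Throughout the sector, $\delta\le e^{-M\varrho}\le e^{-M(\sigma-1/4)}$. By \eqref{eq:f}, the subharmonic function $\log|f(s)|+M(\sigma-1/4)$ is therefore at most $0$ on the straight sides and at most $M\varrho$ on the arc.

Fix $p$ with $1<p<\pi/(2\alpha)$. The harmonic function $M\varrho\re\{(\zeta/\varrho)^p\}/\cos(p\alpha)$ dominates these boundary values. Since $\re s_0-1/4\ge r/4$, we obtain
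\[
\log|f(s_0)|\le-\frac{Mr}{4}+\frac{Kr}{\cos(p\alpha)}\Big(\frac{2BM}{K}\Big)^p .
\]
Because $p>1$, the last term is at most $r$ once $K$ is large in terms of $B$ and $M$.

Multiply \eqref{eq:Q} by $S$, and note that $|S(s)|$ and $|S(s)/(s-m)|$ are at most $2e^{\pi|\tau|/2}$. We find
\[
|\Psi(s_0)|\le C_3^r\,(e^{-Mr/4}+e^{-Kr})\le 2C_3^re^{-Mr/4}.
\]
Neither $C_1$ nor $C_3$ depends on $M$ or $K$. Choosing first $M$ and then $K$ large contradicts \eqref{eq:s0}. \qed

\section{Proof of Theorem \ref{thm:id}}\label{app:id}

{\bf Step 1: Reduction to signs.}
Write $\rho=R_{12}$. For $k,\ell\in\{1,2\}$ and bounded $a,b$, conditional independence and \eqref{eq:mehler} give
\begin{equation}\label{eq:gram}
\eE\{a(Y_{k,1})b(Y_{\ell,2})\}=\ip{A_ka}{T_{R_{k\ell}}A_\ell b}.
\end{equation}
Completeness says that the ranges of $A_\ell$ and $A'_\ell$ are dense in $L^2$. By \eqref{eq:gram} with $k=\ell$, the map $A_\ell a\mapsto A'_\ell a$ is well defined and extends to a unitary operator $U_\ell$ with $U_\ell1=1$. The case $k\ne\ell$ gives
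\begin{equation}\label{eq:inter}
U_1^*T_{\rho'}U_2=T_\rho .
\end{equation}
Multiplying by the adjoint yields $U_1^*T_{\rho'}^2U_1=T_\rho^2$. Comparison of spectra gives $|\rho'|=|\rho|$. Since $0<|\rho|<1$, the eigenvalues $\rho^{2r}$ are simple. Hence $U_1h_r=\kappa_rh_r$ with $\kappa_r\in\{-1,1\}$ and $\kappa_0=1$.

{\bf Step 2: The signs depend only on parity.}
Suppose $\kappa_r\ne\kappa_{r+2}$ for some $r\ge1$. By density, choose bounded $a,b$ with $(A_1a)_r\ne0$ and $(A_1b)_{r+2}\ne0$. The functions
\begin{equation}\label{eq:uv}
u=A_1a+\kappa_rA'_1a,\qquad v=A_1b-\kappa_rA'_1b
\end{equation}
are bounded, because $A_1$ and $A_1'$ are conditional expectations. Their coefficients are $u_m=(1+\kappa_r\kappa_m)(A_1a)_m$ and $v_m=(1-\kappa_r\kappa_m)(A_1b)_m$. So $u_r\neq0$, $v_{r+2}\ne0$ and $u_mv_m=0$ for all $m$. This contradicts Theorem \ref{thm:herm}(a).

{\bf Step 3: The reference components.}
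For $k\in\{1,2\}$ and any $\ell$, we have $\eE\{a(Y_{k,1})Y_{\ell,2}\}=\ip{A_ka}{T_{R_{k\ell}}g_\ell}$. It follows that
\begin{equation}\label{eq:transfer}
T_{R'_{k\ell}}g'_\ell=U_kT_{R_{k\ell}}g_\ell .
\end{equation}
In particular $g'_k=U_kg_k$. A nondecreasing nonconstant function has a positive first Hermite coefficient, so $\kappa_1=1$. By Step 2, $U_1$ is either the identity or the reflection. The same argument applies to $U_2$. Applying \eqref{eq:inter} to $h_1$ gives $\rho'=\rho$. Applying it to $h_2$ gives $U_1=U_2$. Call this operator $U$.

{\bf Step 4: The other marginals.}
For $\ell\ge3$, choose $k\in\{1,2\}$ with $R_{k\ell}\ne0$, and put $\bar g=Ug_\ell$. The coefficient of $h_1$ in \eqref{eq:transfer} shows that $R'_{k\ell}\ne0$ and that $\lambda=R_{k\ell}/R'_{k\ell}$ is positive. Then \eqref{eq:transfer} reads $g'_{\ell,r}=\lambda^r\bar g_r$. Also $\eE(Y_{\ell,1}Y_{\ell,2})=\eE X_\ell^2$ is common to the two models, so
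\[
\sum_r\lambda^{2r}\bar g_r^2=\sum_r\bar g_r^2 .
\]
As $\bar g_1\neq0$, this forces $\lambda=1$. Thus $g'_\ell=Ug_\ell$.

{\bf Step 5: The correlation matrix.}
For $k\ne\ell$ let $\varphi(t)=\ip{g_k}{T_tg_\ell}=\ip{Ug_k}{T_tUg_\ell}$. Then $\varphi(R_{k\ell})=\eE(Y_{k,1}Y_{\ell,2})=\varphi(R'_{k\ell})$. Let $\phi_t$ be the standard bivariate normal density with correlation $t$. It is the derivative in $t$ of the corresponding distribution function. Hoeffding's covariance identity therefore gives, for $-1<t_1<t_2<1$,
\begin{equation}\label{eq:hoeff}
\varphi(t_2)-\varphi(t_1)=\int_{t_1}^{t_2}\!\!\iint\phi_t(x,y)\,dg_k(x)\,dg_\ell(y)\,dt>0 .
\end{equation}
Hence $\bR'=\bR$, and (i) or (ii) holds.

Under (ii), $A'_\ell1_D(z)=2\Pr(Y_{\ell,1}\in D)-A_\ell1_D(-z)$. Under (C1) this conditional probability would be negative on a set of positive measure. Under (C2), $g'_\ell=g_\ell^\star$ would be negative on such a set. Both are impossible. \qed

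\section{Proof of Theorem \ref{thm:stab}}

Constants now depend only on $(L,\beta,d)$ and may change from line to line. Put
\[
J=\lfloor\log(1/\delta)/(2L+1)\rfloor,\qquad\eta=e^{-J/L},
\]
so that $\delta e^{2LJ}\le e^{-J}$. The distances to be estimated are bounded on $\Theta$, so we may assume that $J$ exceeds any given constant. By symmetry assume $|\rho'|\le|\rho|$, where $\rho=R_{12}$. By (B1), both lie in $[1/L,1-1/L]$. Write $T=T_\rho$ and $T'=T_{\rho'}$.

A function of bounded variation is a constant plus a signed mixture of indicators of lower half-lines. Therefore
\begin{equation}\label{eq:bv}
|(\eE-\eE')\{a(Y_{k,1})b(Y_{\ell,2})\}|\le\delta\|a\|_V\|b\|_V .
\end{equation}

{\bf Step 1: Approximate reduction to signs.}
Let $a_{\ell,r}$, $r\le J$, be given by (B3) for $\theta$. For $\ell=1,2$, define $U_\ell h_r=A'_\ell a_{\ell,r}$ if $r\le J$, and $U_\ell h_r=0$ otherwise. By \eqref{eq:gram} and \eqref{eq:bv}, for $m,r\le J$,
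\[
\ip{U_\ell h_m}{U_\ell h_r}=1\{m=r\}+O(e^{-J}),\qquad\ip{U_1h_r}{T'U_2h_r}=\rho^r+O(e^{-J}).
\]
In particular the squared operator norm of $U_\ell$ is at most $1+CJe^{-J}$. Expanding a Hilbert--Schmidt norm, we get
\begin{align*}
\|T'U_2-U_1T\|_{\rm HS}^2&\le\frac1{1-\rho'^2}+\sum_{r\le J}\rho^{2r}-2\sum_{r\le J}\rho^{2r}+CJe^{-J}\\
&\le\frac1{1-\rho'^2}-\frac1{1-\rho^2}+C\eta^2 .
\end{align*}
The left side is nonnegative and $|\rho'|\le|\rho|$. Hence
\begin{equation}\label{eq:rho}
|\rho|-|\rho'|\le C\eta^2,\qquad\|T'U_2-U_1T\|_{\rm HS}\le C\eta .
\end{equation}
The same bound holds with $U_1$ and $U_2$ interchanged. Now
\[
T'^2U_1-U_1T^2=T'(T'U_1-U_2T)+(T'U_2-U_1T)T,
\]
and $T'^2-T^2$ has operator norm at most $C\eta^2$. So $\|(T^2-\rho^{2r})U_1h_r\|\le C\eta$. The other eigenvalues of $T^2$ are at distance at least $L^{-2r-1}$ from $\rho^{2r}$, and $\|U_1h_r\|=1+O(e^{-J})$ for $r\le J$. Thus there are signs $\kappa_r$ with
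\[
\|U_1h_r-\kappa_rh_r\|\le C^{r+1}\eta,\qquad r\le J.
\]
In each model, $\eE\{a(Y_{1,1})b(Y_{\ell,2})\}=\eE\{A_1a(Z_1)b(Y_{\ell,2})\}$ for every $\ell$. Taking $a=a_{1,r}$ in \eqref{eq:bv} gives
\begin{equation}\label{eq:approx}
\big|\eE'\{h_r(Z_1)b(Y_{\ell,2})\}-\kappa_r\eE\{h_r(Z_1)b(Y_{\ell,2})\}\big|\le C^{r+1}\eta\|b\|_V .
\end{equation}
For $r>J$ set $\kappa_r=1$. Then \eqref{eq:approx} holds trivially for these $r$, provided $C\ge2e$.

{\bf Step 2: The signs up to degree of order $J$.}
Suppose $\kappa_r\ne\kappa_{r+2}$ with $r\ge1$. Apply (B3) at level $r+2$. It gives $a,b$ with $\|a\|_V,\|b\|_V\le e^{3Lr}$ such that $A_1a$ and $A_1b$ are within $e^{-3}$ of $h_r$ and $h_{r+2}$. Define $u,v$ by \eqref{eq:uv}. They are bounded by $2e^{3Lr}$.

By \eqref{eq:approx} with $\ell=1$, the formulas for $u_m$ and $v_m$ below \eqref{eq:uv} hold with errors at most $C^{m+r}\eta$. Consequently
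\[
|u_mv_m|\le C^{m+r}\eta\quad(m\ge1),\qquad\min(|u_r|,|v_{r+2}|)\ge2(1-e^{-3})-C^r\eta .
\]
Either $C^r\eta\ge1/2$, or Theorem \ref{thm:herm}(b) applies with $B=\max(C,2e^{3L})$ and gives $C^r\eta\ge e^{-Kr}$. In both cases $r\ge cJ$. So, for a small constant $c_1>0$ and $N=\lfloor c_1J\rfloor$, the signs $\kappa_1,\dots,\kappa_N$ depend only on parity.

{\bf Step 3: The marginals.}
Let $b(y)$ be $y$ truncated at $\pm\eta^{-1/2}$. Then $\|b\|_V\le3\eta^{-1/2}$, and $\eE\{Y_{\ell,1}-b(Y_{\ell,1})\}^2\le L\eta$ in both models. From \eqref{eq:approx} and \eqref{eq:bv},
\begin{align}
|(R'_{1\ell})^rg'_{\ell,r}-\kappa_rR_{1\ell}^rg_{\ell,r}|&\le C^{r+1}\eta^{1/2},\label{eq:coef}\\
|(\eE-\eE')X_\ell|+|(\eE-\eE')X_kX_\ell|&\le C\eta^{1/2}.\label{eq:mom}
\end{align}
By (B1), the case $\ell=r=1$ of \eqref{eq:coef} gives $\kappa_1=1$. The case $r=1$ then shows that $R_{1\ell}$ and $R'_{1\ell}$ have the same sign. With \eqref{eq:rho}, this proves the assertion about $R_{12}$.

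Let $U$ be the identity or the reflection, chosen so that $Uh_r=\kappa_rh_r$ for $1\le r\le N$. Let $P$ be the projection onto $h_0,\dots,h_N$. Let $t_N$ be the largest of the norms $\|g_\ell-Pg_\ell\|$ and $\|g'_\ell-Pg'_\ell\|$. Fix $\ell$, and write $\bar g=Ug_\ell$ and $g'=g'_\ell$.

Suppose $\lambda=R_{1\ell}/R'_{1\ell}\le1$; otherwise interchange $\bar g$ and $g'$ in this paragraph. Divide \eqref{eq:coef} by $|R'_{1\ell}|^r\ge L^{-r}$, and use \eqref{eq:mom} for degree zero. For $c_1$ small enough,
\[
\|P(g'-T_\lambda\bar g)\|\le C^{N+1}\eta^{1/2}\le C\eta^{1/4}.
\]
Since $(1-\lambda^r)^2\le1-\lambda^{2r}$, another use of \eqref{eq:mom} gives
\[
\|P(\bar g-T_\lambda\bar g)\|^2\le\|\bar g\|^2-\|PT_\lambda\bar g\|^2\le\|g'\|^2-\|Pg'\|^2+C\eta^{1/4}\le t_N^2+C\eta^{1/4}.
\]
Therefore $\|g'_\ell-Ug_\ell\|\le C\gamma$ for all $\ell$, where $\gamma=t_N+\eta^{1/8}$.

By (B2), $t_N^2\le LN^{-\beta}$, so $\gamma$ is small. By (B4), some $g_\ell^\star$ is at distance at least $L^{-1/2}$ from all nonnegative functions. Hence $U$ is the identity.

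{\bf Step 4: The joint law.}
For $Z$ standard normal and $M>0$,
\[
1/L\le\eE[Z\{g_\ell(Z)-g_\ell(0)\}]\le g_\ell(M)-g_\ell(-M)+C\big(\eE Z^21\{|Z|>M\}\big)^{1/2}.
\]
Here we used $|g_\ell(0)|\le\sqrt2\|g_\ell\|$, which follows from monotonicity. So, for a fixed large $M$, each measure $dg_\ell$ has mass at least $1/(2L)$ on $[-M,M]$. The inner double integral in \eqref{eq:hoeff} is then at least $c$ for $|t|\le1-1/L$. By Step 3 and \eqref{eq:mom}, $|\varphi(R_{k\ell})-\varphi(R'_{k\ell})|\le C\gamma$. It follows that $|R_{k\ell}-R'_{k\ell}|\le C\gamma$.

Couple $\bZ$ and $\bZ'$ by applying $\bR^{1/2}$ and $(\bR')^{1/2}$ to one standard normal vector. The square root is Lipschitz on symmetric matrices with eigenvalues at least $1/L$. So the correlation $\varrho$ of $Z_\ell$ and $Z'_\ell$ satisfies $1-\varrho\le C\gamma^2$. As $\beta\ge1$,
\[
\eE\{g_\ell(Z_\ell)-g_\ell(Z'_\ell)\}^2=2\sum_r(1-\varrho^r)g_{\ell,r}^2\le2(1-\varrho)\sum_rrg_{\ell,r}^2\le C\gamma^2 .
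\]
Thus $W_2(F_\theta,F_{\theta'})\le C\gamma$. Finally, $N$ is of order $\log(1/\delta)$, with $t_N^2\le LN^{-\beta}$ on $\Theta$ and $t_N^2\le Le^{-N/L}$ on $\Theta_{\rm an}$. \qed

\section{Proof of Theorem \ref{thm:rate}}

By \citet{Kie}, a bivariate empirical distribution function differs from the true one by more than $t$ in supremum norm with probability at most $Ce^{-nt^2}$, for a universal $C$. A union bound gives, for every $\theta$,
\begin{equation}\label{eq:kiefer}
\Pr{}_\theta\{\Delta_n(\theta)>t\}\le Cd^2e^{-nt^2}.
\end{equation}

{\bf (a)} We have $\Delta(\widehat\theta,\theta)\le2\Delta_n(\theta)+n^{-1/2}$. Use \eqref{eq:kiefer} with $t=n^{-1/4}$, Theorem \ref{thm:stab}, and the boundedness of $W_2$ on $\Theta$.

{\bf (b)} Reject $\theta_0$ when $\Delta_n(\theta_0)>2\varepsilon_n$. By \eqref{eq:kiefer}, this test has both error probabilities at most $Ce^{-4n\varepsilon_n^2}$ against the set $\{\Delta(\theta,\theta_0)>4\varepsilon_n\}$. The prior integral of the likelihood ratio over this set, multiplied by the indicator of acceptance, thus has mean at most $Ce^{-4n\varepsilon_n^2}$.

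Lemma 8.1 of \citet{GGV} states that, with probability at least $1-1/(n\varepsilon_n^2)$, the full prior integral of the likelihood ratio is at least $e^{-2n\varepsilon_n^2}$ times the prior mass displayed in (b). It is therefore at least $e^{-3n\varepsilon_n^2}$. So the posterior concentrates on $\{\Delta(\theta,\theta_0)\le4\varepsilon_n\}$, and Theorem \ref{thm:stab} applies.

{\bf (c)} Take $\xi=\bZ$, with all correlations equal to $1/2$. For $\ell\ne3$ let $Y_{\ell,j}=e^{Z_\ell}$. For $\omega\ge1$ and $\lambda=\omega^{-\beta}/2$, define two models by
\[
X_3=g_\pm(Z_3),\qquad g_\pm(z)=\exp(z\pm\lambda\sin\omega z),\qquad Y_{3,j}=X_3e^{\epsilon_j-1/2},
\]
where the $\epsilon_j$ are independent standard normal variables, independent of $\bZ$.

The derivatives of $g_\pm$ are at least $ce^z$. For large $L$, (B1) and (B4) hold uniformly in $\omega$, and (B3) follows from Proposition \ref{prop:B3}(a). For (B2), put $w(z)=g_\pm(z)-e^z$ and $k=\lceil\beta\rceil$. Then $\|w\|\le C\lambda$, and the $k$th derivative of $w$ has norm at most $C\lambda\omega^k$. So $\sum r^kw_r^2\le C\lambda^2\omega^{2k}$, and H\"older's inequality gives $\sum r^\beta w_r^2\le C\lambda^2\omega^{2\beta}\le C$. Both models therefore lie in $\Theta$. Since monotone couplings are optimal on the line, their $W_2$ distance is at least $\|g_+-g_-\|\ge c\lambda$.

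Given the other coordinates, $Z_3\sim\Normal(\mu,\sigma^2)$ with $\sigma$ a positive constant. Put
\[
H_y(z,t)=\Normal(z\mid\mu,\sigma^2)\prod_{j=1}^2\Normal(y_j\mid z+\lambda\sin t,1).
\]
The conditional densities of $(\log Y_{3,j}+1/2)_{j=1,2}$ in the two models are $\int H_y(z,\omega z)\,dz$ and $\int H_y(z,\omega z+\pi)\,dz$. For fixed $t$, the function $H_y(z,t)$ is a probability density $p_t(y)$ times a normal density in $z$ with variance $\sigma_0^2=(\sigma^{-2}+2)^{-1}$.

Expand $H_y$ in its Fourier series in $t$. Smoothness in $t$ and Gaussian decay in $z$ justify termwise integration. The constant term contributes equally to the two densities. The $m$th term contributes to each at most
\[
e^{-m^2\omega^2\sigma_0^2/2}\,\frac1{2\pi}\int_0^{2\pi}p_t(y)\,dt
\]
in modulus. The total variation distance for one person is thus at most $Ce^{-c\omega^2}$. With $\omega^2$ a large multiple of $\log n$, the distance for $n$ persons is at most $1/2$. Le Cam's two-point inequality gives the lower bound $c\lambda$, which is of order $(\log n)^{-\beta/2}$. \qed

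\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) Let $\bX\sim\MVN_d(\bzero,t\bR)$, and add independent $\MVN_d\{\bzero,(1-t)\bR\}$ errors. The law of one recall is the same for all $0<t<1$.

(b) Take $\xi=\bZ$, with $\bR$ satisfying (A3). Take strictly increasing $g_\ell$ with values in $[0,1]$, such that $X_1$ is not symmetric. Add independent Laplace errors of scale $d/\log2$. The conditional density $k(\by\mid\bz)$ of a recall and its marginal density $f(\by)$ then satisfy $k\le2f$. So
\[
k'(\by\mid\bz)=2f(\by)-k(\by\mid-\bz)
\]
is a conditional density. Its means are $g_\ell^\star(z_\ell)$. It satisfies $A'_\ell a=(A_\ell a)^\star$, so completeness is retained. Expanding the product gives $\eE\{k'(\by_1\mid\bZ)k'(\by_2\mid\bZ)\}=\eE\{k(\by_1\mid\bZ)k(\by_2\mid\bZ)\}$.

(c) Let $d=2$, $\xi=\bZ$ and $\rho=R_{12}$. Suppose that conditional densities $k_\ell(y_\ell\mid z_\ell)$, with marginals $f_\ell$, satisfy $k_\ell\ge f_\ell/2$. Then $k_1f_2+f_1k_2-f_1f_2$ is a joint conditional density with margins $k_1$ and $k_2$. Its two-recall law depends on $k_1$ only through the inner products of the functions $k_1(y\mid\cdot)$ with each other, with $1$, and with the functions $T_\rho k_2(y\mid\cdot)$.

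Let $g_2=(1+\Phi)/3$, where $\Phi$ is the standard normal distribution function. For the first claim, take $\rho=0$ and let $k_2$ be a Laplace density of large scale centered at $g_2$. For the second, take $\rho\ne0$ and let $k_2$ be Bernoulli with mean $g_2$. In both cases $k_2\ge f_2/2$, and the functions $T_\rho k_2(y\mid\cdot)$ span a finite-dimensional space.

Choose a smooth, odd, compactly supported $w$ with $\|w\|=1$ that is orthogonal to this space and to $\Phi$. Let $Uu=u-2\ip uww$. For small $t>0$, the functions $g_1=\Phi+tw$ and $Ug_1=\Phi-tw$ are strictly increasing. They give different symmetric laws, so neither law is the reflection of the other.

Let $k_1$ be the Laplace density of scale $b$ centered at $g_1$, and put $k'_1(y\mid\cdot)=Uk_1(y\mid\cdot)$. Both $|k_1-f_1|$ and $|k'_1-f_1|$ are at most $(1+2\|w\|_\infty)(e^{1/b}-1)f_1$, which is at most $f_1/2$ for large $b$. So $k'_1$ is a complete conditional density with mean $Ug_1$. All the inner products listed above are preserved by $U$.
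\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:B3}]
Let $h_r^M=h_r1_{[-M,M]}$. We use Cram\'er's bound $|h_r(z)|\le2e^{z^2/4}$ and the hypercontractive bound $\eE h_r^4(Z)\le9^r$. Since $h_r$ has at most $r+1$ intervals of monotonicity, they give
\[
\|h_r^M\|_V\le C(r+1)e^{M^2/4},\qquad\|h_r-h_r^M\|\le3^{r/2}e^{-M^2/8}.
\]
Take $M^2$ to be a large multiple of $J$. Composition with a monotone function does not increase $\|\cdot\|_V$.

(a) Put $\lambda=(1+\sigma^2)^{-1/2}$ and $a(y)=\lambda^{-r}h_r^M\{\lambda\Lambda(y)\}$. Then $A_\ell a-h_r=\lambda^{-r}T_\lambda(h_r^M-h_r)$, and (B3) follows.

(b) Let $f=h_r^M\circ t^{-1}$, extended by zero. Take a probability density whose characteristic function is smooth and compactly supported, and let $k_b$ be its rescaling to bandwidth $b\le1$. Let $D_b$ be the deconvoluting kernel \citep{SC}, defined by Fourier division so that $\eE D_b(x+\epsilon)=k_b(x)$. The Fourier transform of $D_b$ and its derivative have norms at most $Cb^{-2p-1}$ in $L^2(dw)$. Hence $\int|D_b|\le Cb^{-2p-1}$.

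Put $a=(f*D_b)\circ\Lambda$. Then $\|a\|_V\le Cb^{-2p-1}\|f\|_V$ and $A_\ell a=(f*k_b)\circ t$. Since $t(Z_\ell)$ has a bounded density,
\[
\|A_\ell a-h_r^M\|^2\le C\|f\|_\infty\int|f*k_b-f|\le Cb\|f\|_V^2 .
\]
Take $\log(1/b)$ to be a large multiple of $J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spmc}]
Drop the index $\ell$. Let the mixture have weights $\pi_k>0$, means $\mu_k$ and variances $\sigma_k^2$, with $\sigma_1$ the largest. If completeness fails, there is a nonzero atomless finite signed measure $\nu$ on the interval such that $\int\Pr(Y\in\cdot\mid X=x)\,\nu(dx)=0$. Let $b$ be the largest point of its support. Take any $x_0<b$ so close to $b$ that $\sigma_1s(x_0)>\sigma_ks(b)$ for all $k>1$. Put
\[
m_k(x)=x+\mu_ks(x),\qquad v_k(x)=\sigma_k^2s^2(x)-\sigma_1^2s^2(x_0).
\]
Taking Fourier transforms and continuing analytically, we obtain
\[
\sum_k\pi_k\int\exp\{itm_k(x)-t^2v_k(x)/2\}\,\nu(dx)=0,\qquad t\in\mathbb C.
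\]
Let $G(t)$ be the part of this expression with $k=1$ and $x>x_0$. This is exactly the part where $v_k(x)>0$. So $|G(t)|\le Ce^{C|t|}$ when $\re t^2\ge0$. When $\re t^2\le0$, the remaining terms obey this bound, and they sum to $-G$. Thus $G$ is entire of exponential type. It is also the Fourier transform of the integrable function
\[
w(y)=\pi_1\int_{(x_0,b]}\Normal\{y\mid m_1(x),v_1(x)\}\,\nu(dx).
\]
By the Paley--Wiener theorem, $w$ has compact support.

Near any real $y_0\ne m_1(x_0)$, the integrand is holomorphic in $y$ and uniformly bounded. Indeed, $\re\{y-m_1(x)\}^2$ is bounded below by a positive constant for $x$ near $x_0$, and so is $v_1(x)$ for the other $x$. Hence $w$ is real analytic on each side of $m_1(x_0)$. Having compact support, it vanishes almost everywhere. It follows that $\pi_1\nu\{(x_0,b]\}=G(0)=0$ for all $x_0$ near $b$, contradicting the choice of $b$.

For (C1), note that $y^{-2}\log\Pr(Y>y\mid X=x)\to-1/\{2\sigma_1^2s^2(x)\}$ as $y\to\infty$, uniformly in $x$. Choose $x_1$ with $\Pr(X>x_1)=1/3$. Since $s$ is strictly increasing, $\Pr(X>x_1\mid Y>y)\to1$. If (C1) failed, this probability would be at most $2/3$ for every $y$.
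\end{proof}

\end{document}
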